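\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\hATT}{\widehat{\mathrm{ATT}}}
\newcommand{\qs}{q^{\mathrm{sep}}}
\newcommand{\qp}{q^{\mathrm{pool}}}
\newcommand{\ii}{\mathrm{i}}

\title{The Limits of Pooled Fit: Worst-Case Bias of\\ Partially Pooled Synthetic Controls in a Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially pooled synthetic controls trade off the pre-treatment imbalance of each treated unit against the imbalance of their average. Ben-Michael, Feller and Rothstein bound the estimation error by a combination of the two, with coefficients that depend on unobserved factors. We ask for the best bound that holds over all bounded, well-conditioned factor paths, for an average of effects over event times $0,\dots,K$. Our sharp results concern the factor model without noise, and scale the unit-specific imbalance by the size of the factors and the concentration of adoption dates.
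With perfect pooled fit and a growing number of lags, the worst-case error converges to this scaled imbalance times the norm of a Hankel matrix. The multiplier is $1$ for a single event time, exceeds $2/\pi$ for equal weights, and is at best the reciprocal of Landau's constant, about $\pi/\log K$. Two-factor examples approach these values at every point of the balance possibility frontier, and a fixed correction to separate synthetic controls attains them with no pooling.
For imperfect pooled fit, with a pre-treatment window at least twice as long as the post-treatment window, we find the best rate and its leading constant. The error falls only with the logarithm of the pooled imbalance.
\end{abstract}

\section{Introduction}

When units adopt a policy at different times, the usual evidence for a credible comparison is an event-study plot that is flat before adoption. The plot averages over units. It can therefore be flat because every unit is well matched, or because the mismatches cancel.

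\citet{bfr}, henceforth BFR, build this distinction into the synthetic control method (SCM). They measure a \emph{unit-specific} imbalance $\qs$ and a \emph{pooled} imbalance $\qp$. Under a linear factor model, their Theorem~2 bounds the error at event time $k$ by
\begin{equation}\label{eq:bfr}
\|\bar\mu_k\|_2\,\qp+S_k\,\qs
\end{equation}
plus terms due to noise. Their estimator, partially pooled SCM, selects a point on the frontier of attainable pairs $(\qp,\qs)$. Moving along this frontier often removes most of the pooled imbalance at little cost. However, $\bar\mu_k$ and $S_k$ are functions of the unobserved factors, so \eqref{eq:bfr} does not say what the analyst has gained.

In this paper we find what the two imbalances guarantee when the factors are known only to be bounded and well conditioned. We consider any average of the effects at event times $0,\dots,K$, with $L$ lags. Let $Q$ be $\qs$ multiplied by the bound on the factors and by a measure of how concentrated the adoption dates are. In the model without noise, we show the following.

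\begin{itemize}
\item \emph{Perfect pooled fit.} If $\qp=0$, the worst-case error for the average with weights $w$ converges to $h(w)Q$ as $L\to\infty$, where $h(w)$ is the norm of the Hankel matrix of $w$. For one event time $h=1$, and the term $S_k\qs$ in \eqref{eq:bfr} cannot be reduced by any constant factor. For equal weights $h>2/\pi$, however many event times are averaged. The smallest possible $h$ is $1/G_K\sim\pi/\log K$, where $G_K$ is Landau's constant.

\item \emph{Imperfect pooled fit.} Suppose $K$ is of the same order as $L$, with $L\ge2(K+1)$ even, and $L^{-1/2}\le\qp/Q\to0$. Then the worst-case error for the best average is
\[
(1+o(1))\,\frac{\pi}{2}\,\frac{Q}{\log(Q/\qp)}.
\]
To halve this error by pooling, one must square the ratio $\qp/Q$.

\item \emph{No pooling.} Adding a fixed combination of the placebo estimates to separate SCM gives the guarantee of perfect pooled fit, whatever $\qp$ is. As $L\to\infty$, no estimator computed from the event-study curves and unit-level fits along the frontier has a smaller worst case.
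\end{itemize}

The examples behind the sharp constants have two factors and satisfy the hypotheses of BFR's Theorem~2, but need a long adoption period. A second family has one positive factor and only $2(K+L)$ adoption dates. It matches our upper bound within an absolute constant, for every average and every pair of imbalance levels. Finally, in an example with noise and four never-treated donors, the whole frontier is inconsistent even though every treated loading is inside the donors' convex hull.

\paragraph{Related work.}
Bias bounds for SCM under a factor model begin with \citet{adh}. \citet{fp} show that imperfect fit leaves the loadings unbalanced, and Section~\ref{sec:hull} uses their mechanism. For one treated unit and a given factor path, \citet{spruk} proves an attainable leverage bound. \citet{awz} control factor bias through the operator norm of a weight matrix. \citet{alex} applies this idea to treatment effects and shows that the resulting correction is nonzero exactly when adoption is staggered. Our Theorem~\ref{thm:upper} is an elementary bound of the same type, for contrasts that depend only on event time. Such contrasts resemble the time weights of \citet{sdid}, and appear in \citet{rr}, who restrict the event-study bias directly. We are not aware of earlier lower bounds in terms of BFR's two imbalances.

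The analytic tools are classical. The Hankel norm is the value of the extension problem of \citet{nehari}, and it appears in the minimax prediction of stationary processes in \citet{grenander}. The constant $G_K$ and its extremal sequence are due to \citet{landau}. A similar logarithm governs triangular truncation of matrices \citep{mathias}. Our one-factor example uses the sign-selection argument of \citet{nazarov}. Our contribution is to show that these extremal problems are realized by SCM with one or two factors, and to derive the resulting trade-off between the two imbalances.

\paragraph{Motivating example: Four adopters.}
Let a single factor repeat the pattern $1,1,1,-1$, and let four units adopt in consecutive periods. Suppose the loading of each unit exceeds that of its synthetic control by the value of the factor on its adoption date. The average gap is then exactly zero at lags $1,2,3$. At event time $0$ it equals $1$, which is the whole unit-specific imbalance. It returns to zero at event times $1,2,3$, so averaging over event times removes much of the error. The question is whether an error hidden in this way can also persist.

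\paragraph{Paper roadmap.}
Section~\ref{sec:prelim} gives the setup and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:lower} contains the main results. Section~\ref{sec:ext} covers intercept shifts and the convex hull condition, and Section~\ref{sec:disc} discusses limitations. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup and notation}

There are $N$ units. Units $j=1,\dots,J$ adopt treatment at times $T_1\le\dots\le T_J$, and the others have $T_i=\infty$. The observed outcome $Y_{it}$ equals the never-treated potential outcome $Y_{it}(\infty)$ for $t<T_i$. Each treated unit is followed from $L\ge1$ periods before adoption to $K\ge0$ periods after it. The analysis therefore uses $T=T_J-T_1+K+L+1$ calendar periods. We measure the concentration of adoption dates by
\[
A=\frac TJ\,\max_g\#\{j:T_j=g\}\;\ge\;1 .
\]
This is close to $1$ when adoption is spread evenly over a period much longer than $K+L$.

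\subsection{Estimands}

For event times $-L\le n\le K$, let $\tau_{jn}=Y_{j,T_j+n}-Y_{j,T_j+n}(\infty)$ and $\ATT_n=J^{-1}\sum_j\tau_{jn}$. These vanish for $n<0$. Our estimands are
\[
\ATT_w=\sum_{k=0}^Kw_k\ATT_k,\qquad w\in\R^{K+1},\quad\sum_{k=0}^Kw_k=1 .
\]
If the effect is constant, every $w$ has the same target, and one may choose $w$ to minimize the error.

\subsection{Restrictions on the data generating process}

We treat adoption times, loadings and factors as fixed.

\begin{assumption}[Factor model]\label{a:factor}
$Y_{it}(\infty)=\phi_i\cdot\mu_t+\varepsilon_{it}$ with $\phi_i,\mu_t\in\R^F$. The $\varepsilon_{it}$ are independent and satisfy $\E e^{x\varepsilon_{it}}\le e^{x^2\sigma^2/2}$ for all real $x$.
\end{assumption}

\begin{assumption}[Bounded, well-conditioned factors]\label{a:bound}
$\|\mu_t\|_2\le M$ for all $t$. For each $j$, the $L\times F$ matrix $\Omega_j$ with rows $\mu_{T_j-L},\dots,\mu_{T_j-1}$ satisfies $\Omega_j'\Omega_j\succeq LI_F$.
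\end{assumption}

A \emph{noiseless panel} is one that satisfies both assumptions with $\sigma=0$. BFR bound the factors coordinatewise and normalize $\|\Omega_j/\sqrt L\|_2=1$. Our two-factor examples have $\Omega_j'\Omega_j=LI_2$, so they meet both conventions. BFR's $S_k^2$ is the variance across $j$ of the vectors $\sqrt L\,\Omega_j(\Omega_j'\Omega_j)^{-1}\mu_{T_j+k}$, so Assumption~\ref{a:bound} gives $S_k\le M$.

\subsection{Weights and measures of balance}

Unit $j$ has a nonempty donor set $\calD_j\subseteq\{i:T_i>T_j+K\}$. BFR use the whole set. Except in Section~\ref{sec:hull}, our results hold for any choice. A weight matrix $\Gamma$ has columns $\gamma_j$ that are probability vectors on $\calD_j$. It gives the gaps and the event-study curve
\[
\hat\tau_{jn}=Y_{j,T_j+n}-\sum_i\gamma_{ij}Y_{i,T_j+n},\qquad\hATT_n=\frac1J\sum_j\hat\tau_{jn}.
\]
We write $e_n=\hATT_n-\ATT_n$ and $e_w=\sum_kw_ke_k$ for the errors. The imbalances are
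\[
q_j^2=\frac1L\sum_{n=-L}^{-1}\hat\tau_{jn}^2,\qquad(\qs)^2=\frac1J\sum_jq_j^2,\qquad(\qp)^2=\frac1L\sum_{n=-L}^{-1}e_n^2 ,
\]
and the \emph{scaled} unit-specific imbalance is
\[
Q=\sqrt A\,M\qs .
\]

\emph{Separate SCM} is any minimizer of $\qs$. The \emph{frontier} is the set of $\Gamma$ that are Pareto optimal for $(\qp,\qs)$. Partially pooled SCM minimizes $\nu(\qp)^2+(1-\nu)(\qs)^2$, after each term is divided by a positive constant. We set BFR's ridge penalty to zero. Every $\nu\in(0,1)$ then gives a point of the frontier, as do $\nu=0$ and $\nu=1$ when ties are broken by the other imbalance. Statements about the frontier therefore cover data-driven choices of $\nu$.

\section{Estimation error with unknown factors}\label{sec:upper}

A \emph{contrast} for $w$ is a real vector $c=(c_{-L},\dots,c_K)=(\theta,w)$, where $\theta\in\R^L$ holds the pre-treatment coefficients. Define
\[
\|c\|_\TT=\max_\omega\Big|\sum_nc_ne^{\ii n\omega}\Big| .
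\]

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:factor} and~\ref{a:bound} hold. Fix a finite set $\mathcal C$ of contrasts and $\alpha\in(0,1)$, and put $\eta=2\sigma\sqrt{2\log\{2NJ(F+|\mathcal C|)/\alpha\}}$. With probability at least $1-\alpha$, for all $\Gamma$ and all $c=(\theta,w)\in\mathcal C$,
\begin{equation}\label{eq:upper}
|e_w|\le\underbrace{\sqrt L\,\|\theta\|_2\,\qp}_{\text{pooled}}+\underbrace{\|c\|_\TT\,Q}_{\text{unit-specific}}+\underbrace{\eta\Big(M\sqrt{AF/L}\,\|c\|_\TT+\|c\|_2\Big)}_{\text{noise}} .
\end{equation}
On the same event, the corrected estimator $\sum_nc_n\hATT_n$ differs from $\ATT_w$ by at most the sum of the last two terms.
\end{theorem}

The bound is uniform in $\Gamma$, so the weights may depend on the data in any way. Some dependence on the spread of adoption dates is needed. Take two units with disjoint windows and loading imbalances $1$ and $-1$. Let the factor equal $1$, except after the second adoption, when it equals $-1$. Then $\qp=0$ and $e_k=\qs$ for every $k\ge0$, so no average helps.

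To study the first two terms of \eqref{eq:upper}, define, for $p\ge0$ and $q>0$,
\[
\calE_w(p,q)=\sup\big\{|e_w|:\ \text{noiseless panels and weights with }\qp\le p,\ Q\le q\big\}.
\]
Here $K$ and $L$ are fixed, while $N$, $J$, $F$ and the adoption dates are free. Thus $\calE_w$ is the best bound that can be stated in terms of the two imbalances. Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:B}
\calE_w(p,q)\le B_w(p,q):=\inf_{\theta\in\R^L}\Big\{\sqrt L\,\|\theta\|_2\,p+\|(\theta,w)\|_\TT\,q\Big\}.
\end{equation}

\section{Lower bounds for partially pooled SCM}\label{sec:lower}

\subsection{Short adoption periods}

We first show that \eqref{eq:B} has the right order in every case.

\begin{theorem}\label{thm:short}
Fix $K$, $L$, $w$, $p\ge0$ and $q>0$. Let one unit adopt at each of $J\ge2(K+L)$ consecutive dates. There is a noiseless panel with one factor, $1\le\mu_t\le1+\pi$, in which separate SCM has
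\[
\qp\le p,\qquad\qs\le q,\qquad e_w\ge B_w(p,q)/24 .
\]
If $p=0$, this holds at every point of the frontier.
\end{theorem}

In this design $\sqrt A\,M<5.1$, so Theorem~\ref{thm:upper} bounds the same error by $5.1\,B_w(p,q)$. With longer adoption periods we can identify the constants.

\subsection{Perfect pooled fit}

Let $H_w=(w_{a+b})_{0\le a,b\le K}$, with $w_k=0$ for $k>K$, and let $h(w)$ be its spectral norm.

\begin{theorem}\label{thm:hankel}
For every $w$, every $q>0$ and every even $L>2K$,
\begin{equation}\label{eq:hankel}
\frac{h(w)}{1+(K+1)/(2L)}\;q\;\le\;\calE_w(0,q)\;\le\;\Big(h(w)+\frac{K\|w\|_1}{L+1}\Big)\,q .
\end{equation}
The lower bound is approached by panels with $F=2$, $M=\sqrt2$, $\Omega_j'\Omega_j=LI_2$ and $A\to1$. In these panels, every point of the frontier has $\qp=0$ and the same error.
\end{theorem}

The next proposition evaluates $h$. The computations are classical, and we include them for completeness. Let $\lambda_k=\binom{2k}k4^{-k}$ and $G_K=\sum_{k=0}^K\lambda_k^2=\pi^{-1}\log(K+1)+O(1)$.

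\begin{proposition}\label{prop:h}\leavevmode
\begin{enumerate}
\item[(a)] If $w$ puts all its weight on one event time, then $h(w)=1$.
\item[(b)] If $w_k=1/(K+1)$ for all $k$, then $h(w)=\big\{2(K+1)\sin\frac{\pi}{4K+6}\big\}^{-1}$. This exceeds $2/\pi$ and tends to $2/\pi$ as $K\to\infty$.
\item[(c)] The minimum of $h(w)$ over all $w$ that sum to one is $1/G_K$. It is attained by the positive weights
\[
w_k=\frac{(2K+1)\,\lambda_K}{G_K}\cdot\frac{\lambda_{K-k}}{2k+1}.
\]
\end{enumerate}
\end{proposition}

Since $S_k\le M$, part (a) gives examples with $\qp=0$ and $|e_k|\ge(1-o(1))S_k\qs$ as $L\to\infty$. So the unit-specific term of \eqref{eq:bfr} is attained. Part (b) shows that perfect pooled fit and equal weighting together remove less than $37\%$ of the limiting worst-case error for one event time. Leaving out event time $0$, as in BFR's definition of the overall ATT, changes $h$ by $O(1/K)$. For $K=10$, the horizon in BFR's application, the three constants are $1$, $0.666$ and $0.549$.

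The upper bound in Theorem~\ref{thm:hankel} comes from a contrast that does not depend on the data. One can apply that contrast directly and dispense with pooling.

\begin{corollary}\label{cor:minimax}
Let $L>2K$ be even, and consider all noiseless panels in which separate SCM has $Q\le q$.
\begin{enumerate}
\item[(a)] There is a contrast $c$, depending only on $w$ and $L$, such that $\sum_nc_n\hATT_n$ computed from separate SCM has error at most the right side of \eqref{eq:hankel}. No condition on $\qp$ is needed.
\item[(b)] Consider any estimator that is a function of the curves $(\hATT_n)_{-L\le n\le K}$ and the fits $(q_j)_{j\le J}$ along the frontier. Its worst-case error is at least the left side of \eqref{eq:hankel}.
\end{enumerate}
\end{corollary}

\subsection{Imperfect pooled fit}

We now allow $\qp>0$ and optimize over $w$. Let $m=K+1\le L$. For an integer $1\le s<m$, define
\begin{equation}\label{eq:harm}
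w_k^{(s)}=\frac1{\Lambda_s}\Big(\frac1{\max\{k+\frac12,\,s\}}-\frac1m\Big),\qquad\Lambda_s=\sum_{k=s}^{K}\frac1{k+\frac12}.
\end{equation}
These weights are positive and sum to one. They are flat over the first $s$ event times and decay roughly like $1/k$ afterwards.

\begin{theorem}\label{thm:log}
Let $L\ge2m$ be even, let $p\ge0$ and $q>0$, and put
\[
R=m\cdot\min\Big\{1,\frac{q^2}{Lp^2}\Big\},
\]
with $R=m$ if $p=0$. If $R\ge300$, then
\[
\frac{\pi q}{\log R+10}\;\le\;\inf_w\calE_w(p,q)\;\le\;\frac{\pi q}{\log R-2\log\log R-2}.
\]
The upper bound holds for $w^{(s)}$ with $s=\lceil(m/R)\log^2R\rceil$. The lower bound comes from a single two-factor panel with $\Omega_j'\Omega_j=LI_2$, in which separate SCM has $e_0=\dots=e_K=\pi q/(\log R+10)$.
\end{theorem}

If $m/L$ is bounded away from zero and $p/q\ge L^{-1/2}$, then $\log R=2\log(q/p)+O(1)$. This gives the formula in the introduction. Reducing $p/q$ below $L^{-1/2}$ brings no further gain to first order. The error in the example is the same at all post-treatment event times, so it looks like a constant treatment effect. By \eqref{eq:B} and Theorem~\ref{thm:short}, each $w$ has an error of at least this order in a one-factor panel with $2(K+L)$ adoption dates.

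\section{Extensions}\label{sec:ext}

\subsection{Intercept shifts}

BFR recommend an intercept shift. This subtracts from each $\hat\tau_{jn}$ its mean over $-L\le n\le-1$, both in fitting the weights and in estimating effects. It does not remove the bias in Theorem~\ref{thm:hankel}.

\begin{proposition}\label{prop:intercept}
Let $L\ge4$. In the two-factor panels of Theorem~\ref{thm:hankel}, the treated loadings can be chosen again so that every point of the intercept-shifted frontier has $\qp=0$, the same errors $e_k$, and no larger $\qs$.
\end{proposition}

\subsection{Treated units inside the convex hull}\label{sec:hull}

Without noise, separate SCM has $\qs>0$ only if some treated loading is outside the convex hull of its donors. With noise, the same bias can occur inside the hull.

\begin{theorem}\label{thm:hull}
Fix $K$. Let every donor set consist of four never-treated units with loadings $(\pm1,0)$ and $(0,\pm1)$, and let the $\varepsilon_{it}$ be independent standard normal. There is a sequence of two-factor panels with $L,J\to\infty$, $A\to1$, $M=\sqrt2$, $\Omega_j'\Omega_j=LI_2$, and $\|\phi_j\|_2\le1/2$ for all treated $j$, with two properties. First, with probability tending to one, the frontier contains a point with $\qp=0$. Second,
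\[
\sup_{\Gamma\in\text{frontier}}\ \max_{0\le k\le K}\Big|e_k(\Gamma)-\frac1{5G_K}\Big|\to0\quad\text{in probability}.
\]
\end{theorem}

Here the factors are strong, weights that balance every loading exist, and perfect pooled fit is attainable. Even so, every choice of $\nu$ is inconsistent for every $\ATT_w$.

\section{Discussion}\label{sec:disc}

BFR argue that pooled fit is not enough when the data generating process changes over time. Our results quantify this for the factor model. The worst-case value of pooled fit depends on the estimand: it is nil for one event time, a constant factor for equal weights, and a logarithmic factor for the best weights.

There are four limitations. First, the lower bounds concern SCM and estimators built from its event-study curve and fit statistics. Methods that use the low-rank structure of the full panel \citep{xu,as} may do better on the same examples. Second, we do not claim that the noise term in \eqref{eq:upper} is sharp, and we do not treat BFR's autoregressive model, their ridge penalty, or unequal numbers of lags. Third, the results are worst cases. Pooling can be far more valuable when the factors are stable. Fourth, the constants are sharp as $A\to1$, not for each fixed design. BFR's application has 14 adoption years in a 39-year panel, so $A>2.7$ and the factor $\sqrt A$ outweighs the gain from equal weighting. We leave open the exact worst case for a given set of adoption dates.

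\appendix

\section{Proofs}

Throughout, $\Delta_j=\phi_j-\sum_i\gamma_{ij}\phi_i$ is the loading imbalance. Under Assumption~\ref{a:factor},
\begin{equation}\label{eq:decomp}
e_n=\frac1J\sum_j\big(\Delta_j\cdot\mu_{T_j+n}+\xi_{jn}\big),\qquad\xi_{jn}=\varepsilon_{j,T_j+n}-\sum_i\gamma_{ij}\varepsilon_{i,T_j+n}.
\end{equation}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each $j$, consider $F+|\mathcal C|$ unit vectors $u$ indexed by event time: the vectors $c/\|c\|_2$ for $c\in\mathcal C$, and an orthonormal basis of the column space of $\Omega_j$, padded with zeros. By the sub-Gaussian tail bound and a union bound, with probability at least $1-\alpha$ we have $|\sum_nu_n\varepsilon_{i,T_j+n}|\le\eta/2$ for all $i$, $j$ and $u$. On this event, $|\sum_nu_n\xi_{jn}|\le\eta$ for every $\Gamma$.

The pre-treatment gaps of unit $j$ form the vector $\Omega_j\Delta_j+(\xi_{jn})_{n<0}$. Projecting onto the column space of $\Omega_j$ gives
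\[
\sqrt L\,\|\Delta_j\|_2\le\|\Omega_j\Delta_j\|_2\le\sqrt L\,q_j+\sqrt F\,\eta .
\]
Hence $(J^{-1}\sum_j\|\Delta_j\|_2^2)^{1/2}\le\qs+\eta\sqrt{F/L}$.

Set $\mu_t=0$ outside the $T$ periods in use, and let $x_g=\sum_nc_n\mu_{g+n}$. By Parseval's identity, $\sum_{g\in\Z}\|x_g\|_2^2\le\|c\|_\TT^2\,TM^2$. Each date is shared by at most $AJ/T$ units, so
\[
\frac1J\sum_j\|x_{T_j}\|_2^2\le AM^2\|c\|_\TT^2 .
\]
By \eqref{eq:decomp} and Cauchy--Schwarz,
\[
\Big|\sum_nc_ne_n\Big|\le\sqrt A\,M\|c\|_\TT\big(\qs+\eta\sqrt{F/L}\big)+\eta\|c\|_2 .
\]
The sum on the left is the error of the corrected estimator. It differs from $e_w$ by $\sum_{n<0}c_ne_n$, whose absolute value is at most $\sqrt L\,\|\theta\|_2\,\qp$.
\end{proof}

\subsection{Constructing panels with a given error curve}

The first lemma shows that separate SCM can be made to leave any prescribed imbalances.

\begin{lemma}\label{lem:embed}
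Fix the adoption dates, the donor sets, the never-treated loadings, vectors $d_1,\dots,d_J$, and positive semidefinite matrices $\Sigma_1,\dots,\Sigma_J$. The treated loadings can be chosen so that, for each $j$, every minimizer $\gamma_j$ of $\Delta_j'\Sigma_j\Delta_j$ satisfies $\Sigma_j(\Delta_j-d_j)=0$.
\end{lemma}

\begin{proof}
Work backwards from $j=J$, so that the loadings in $\calD_j$ are already defined. Let $x_j$ maximize $d_j'\Sigma_jx$ among them, and put $\phi_j=x_j+d_j$. For $x$ in their convex hull we have $d_j'\Sigma_j(x_j-x)\ge0$, and so
\[
(\phi_j-x)'\Sigma_j(\phi_j-x)\ge d_j'\Sigma_jd_j+(x_j-x)'\Sigma_j(x_j-x).
\]
The value $d_j'\Sigma_jd_j$ is attained at $x=x_j$. Every minimizer therefore has $\Sigma_j(x_j-x)=0$.
\end{proof}

In a noiseless panel, $q_j^2=\Delta_j'\Sigma_j\Delta_j$ with the nonsingular matrix $\Sigma_j=\Omega_j'\Omega_j/L$. Lemma~\ref{lem:embed} then makes separate SCM have $\Delta_j=d_j$ and $e_n=J^{-1}\sum_jd_j\cdot\mu_{T_j+n}$. If this curve vanishes for $n<0$, separate SCM minimizes both imbalances. In that case the frontier consists exactly of the separate SCM solutions.

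It remains to produce a given curve with small $d_j$. For a real sequence $z$ of period $P$, write
\[
\hat z_r=\frac1P\sum_{n=0}^{P-1}z_ne^{-2\pi\ii rn/P},\qquad\|z\|_\calF=\sum_{r=0}^{P-1}|\hat z_r| .
\]
When $P=2L$, also write $\|z\|_*=\|z\|_\calF+(\sqrt2-1)(|\hat z_0|+|\hat z_L|)$.

\begin{lemma}[Two factors]\label{lem:two}
Let $L$ be even, let $z\ne0$ have period $2L$, and let $\delta>0$. There are arbitrarily large $J$, distinct adoption dates with $A\le1+\delta$, factors in $\R^2$ with $\|\mu_t\|_2=\sqrt2$ and $\Omega_j'\Omega_j=LI_2$, and vectors $d_j$, such that
\[
\max_j\|d_j\|_2\le\frac{(1+\delta)\|z\|_*}{\sqrt2},\qquad\frac1J\sum_jd_j\cdot\mu_{T_j+n}=z_n\quad(-L\le n\le K).
\]
\end{lemma}

\begin{proof}
Write $z_n=\sum_{r=0}^La_r\cos(\omega_rn+\varphi_r)$ with $\omega_r=\pi r/L$. Here $a_r=2|\hat z_r|$ for $0<r<L$, while $a_r=|\hat z_r|$ and $\varphi_r\in\{0,\pi\}$ for $r\in\{0,L\}$. Put $b_r=a_r$ in the first case and $b_r=\sqrt2\,a_r$ in the second. Then $\sum_rb_r=\|z\|_*$.

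Take $U$ large, and let $J_r=\lceil Ub_r\rceil$ and $J=\sum_rJ_r$. Divide calendar time into consecutive spells, one for each $r$ with $b_r>0$. Spell $r$ has $L+J_r+K$ periods, and one unit adopts at each of its positions $L+1,\dots,L+J_r$. The window of each unit thus lies inside its own spell.

In a spell with $0<r<L$, set
\[
\mu_t=\sqrt2\,(\cos\omega_rt,\ \sin\omega_rt),\qquad d_j=\frac{Ja_r}{\sqrt2\,J_r}\big(\cos(\omega_rT_j-\varphi_r),\ \sin(\omega_rT_j-\varphi_r)\big).
\]
In a spell with $r\in\{0,L\}$, set $\mu_t=(1,(-1)^t)$. Let $d_j$ be $(Ja_r/J_r)\cos\varphi_r$ times $(1,0)$ if $r=0$, and times $(0,(-1)^{T_j})$ if $r=L$.

In every case $d_j\cdot\mu_{T_j+n}=(J/J_r)\,a_r\cos(\omega_rn+\varphi_r)$, so the average over $j$ is $z_n$. The sum of $e^{2\ii\omega_rt}$ over $L$ consecutive integers is zero for $0<r<L$. So is the sum of $(-1)^t$, because $L$ is even. Hence $\Omega_j'\Omega_j=LI_2$. Finally,
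\[
\sqrt2\,\|d_j\|_2=\frac{Jb_r}{J_r}\le\frac JU\le\|z\|_*+\frac{L+1}U,\qquad A=\frac TJ\le1+\frac{(L+1)(K+L)}J .
\]
Let $U\to\infty$.
\end{proof}

Lemmas~\ref{lem:embed} and~\ref{lem:two} together give a noiseless two-factor panel in which separate SCM has
\begin{equation}\label{eq:realize}
e_n=z_n\quad(-L\le n\le K),\qquad Q\le(1+\delta)^{3/2}\|z\|_* .
\end{equation}

\begin{lemma}[One factor]\label{lem:one}
Let $z$ have period $P$. There are real sequences $\mu$ and $d$ of period $P$ such that
\[
1\le\mu_t\le1+\pi,\qquad\frac1P\sum_{g=1}^Pd_g^2\le16\,\|z\|_\calF^2,\qquad\frac1P\sum_{g=1}^Pd_g\mu_{g+n}=z_n\quad\text{for all }n.
\]
\end{lemma}

\begin{proof}
We may assume $\|z\|_\calF=1$. Write $\langle\cdot\rangle$ for the average over one period. For $0<r<P/2$, let $\psi_r(t)=\sqrt2\cos(2\pi rt/P)$ and $a_r=(2|\hat z_r|)^{1/2}$. If $P$ is even, let $\psi_{P/2}(t)=(-1)^t$ and $a_{P/2}=|\hat z_{P/2}|^{1/2}$. The $\psi_r$ are orthonormal and have mean zero. Also $\langle|\psi_r|\rangle\ge1/\sqrt2$ and $\sum_ra_r^2\le1$.

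We choose the factor by the argument of \citet{nazarov}. Let $\Psi(x)=\int_0^x\arctan u\,du$. Choose signs $\epsilon_r$ so that $f=\sum_r\epsilon_ra_r\psi_r$ maximizes $\langle\Psi(f)\rangle$. Fix $r$ with $a_r>0$, and let $f_u=f-2u\epsilon_ra_r\psi_r$ for $0\le u\le1$. Since $\langle f_u^2\rangle\le1$, Cauchy--Schwarz gives
\[
\langle\psi_r^2\,\Psi''(f_u)\rangle=\Big\langle\frac{\psi_r^2}{1+f_u^2}\Big\rangle\ge\frac{\langle|\psi_r|\rangle^2}{\langle1+f_u^2\rangle}\ge\frac14 .
\]
The function $f_1$ is $f$ with one sign reversed. By maximality and Taylor's formula,
\[
0\ge\langle\Psi(f_1)\rangle-\langle\Psi(f)\rangle\ge-2\epsilon_ra_r\langle\psi_r\arctan f\rangle+a_r^2/2 .
\]
Thus $|\langle\psi_r\arctan f\rangle|\ge a_r/4$.

Put $\mu=1+\pi/2+\arctan f$. The last inequality, conjugate symmetry and $\hat\mu_0\ge1$ give $|\hat\mu_r|\ge|\hat z_r|^{1/2}/4$ for every $r$. Define $d$ by $\overline{\hat d_r}=\hat z_r/\hat\mu_r$, with $\hat d_r=0$ when $\hat z_r=0$. This sequence is real. The cross-correlation $P^{-1}\sum_gd_g\mu_{g+n}$ has Fourier coefficients $\overline{\hat d_r}\,\hat\mu_r=\hat z_r$. Finally, $\langle d^2\rangle=\sum_r|\hat d_r|^2\le16\sum_r|\hat z_r|=16$.
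\end{proof}

\subsection{Short adoption periods}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $P=J$ and $a=q/\{4(1+\pi)\}$. Let $\mathcal Z$ be the compact convex set of real $P$-periodic sequences with $\|z\|_\calF\le a$. Let $z^\star$ maximize $\sum_kw_kz_k$ over those $z\in\mathcal Z$ with $\sum_{n=-L}^{-1}z_n^2\le Lp^2$, and call the maximum $V$.

Apply Lemmas~\ref{lem:one} and~\ref{lem:embed} to $z^\star$, giving imbalance $d_g$ to the unit that adopts at date $g$. Assumption~\ref{a:bound} holds because $1\le\mu_t\le1+\pi$. Separate SCM has $\qp\le p$, $\qs\le4(1+\pi)a=q$ and $e_w=V$. The claim about the frontier follows from the remark after Lemma~\ref{lem:embed}.

It remains to bound $V$. For $c=(\theta,w)$, write $C(\omega)=\sum_nc_ne^{\ii n\omega}$. The set $\mathcal Z$ contains every sequence $a\cos(2\pi rn/P+\varphi)$. The minimax theorem therefore gives
\[
V=\max_{z\in\mathcal Z}\inf_\theta\Big\{\sqrt L\,p\|\theta\|_2+\sum_nc_nz_n\Big\}\ge\inf_\theta\Big\{\sqrt L\,p\|\theta\|_2+a\max_r|C(2\pi r/P)|\Big\}.
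\]
Choose $\varphi$ so that $g(\omega)=\operatorname{Re}\{e^{\ii\varphi}e^{-\ii(K-L)\omega/2}C(\omega)\}$ has maximum $\|c\|_\TT$. The frequencies of $g$ are at most $(K+L)/2$ in absolute value, so Bernstein's inequality gives $|g''|\le(K+L)^2\|c\|_\TT/4$. The derivative of $g$ vanishes at a maximizer, and some point $2\pi r/P$ lies within $\pi/P$ of it. Since $P\ge2(K+L)$,
\[
\max_r|C(2\pi r/P)|\ge(1-\pi^2/32)\,\|c\|_\TT .
\]
As $4(1+\pi)/(1-\pi^2/32)<24$, we conclude that $V\ge B_w(p,q)/24$.
\end{proof}

\subsection{Perfect pooled fit}

\begin{proof}[Proof of Theorem~\ref{thm:hankel}]
\emph{Lower bound.} Let $v\in\R^{K+1}$ be a unit vector with $|v'H_wv|=h(w)$. Define $z_n=\sum_{a+b=n}v_av_b$ for $-L\le n<L$, and extend it with period $2L$. Within this period, $z$ is supported on $0\le n\le2K<L$. Also $\sum_kw_kz_k=v'H_wv$ and
\[
\hat z_r=\frac1{2L}\Big(\sum_av_ae^{-\ii\pi ra/L}\Big)^2 .
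\]
Parseval's identity gives $\|z\|_\calF=1$, and Cauchy--Schwarz gives $|\hat z_0|+|\hat z_L|\le(K+1)/L$. Hence
\begin{equation}\label{eq:square}
\|z\|_*\le1+\frac{K+1}{2L}.
\end{equation}
Apply \eqref{eq:realize} to $qz/\{(1+\delta)^{3/2}\|z\|_*\}$ and let $\delta\to0$. The curve vanishes for $-L\le n<0$, so $\qp=0$ and every point of the frontier has the same error.

\emph{Upper bound.} We use the theorem of \citet{nehari}: if the matrix $(w_{a+b})_{a,b\ge0}$ is bounded on $\ell^2$ with norm $h$, then there is a function $f$ on the circle with $\|f\|_\infty=h$ whose Fourier coefficients satisfy $f_k=w_k$ for all $k\ge0$. In our case $h=h(w)$. Replacing $f(\omega)$ by $\{f(\omega)+\overline{f(-\omega)}\}/2$ makes all coefficients real and does not increase the norm.

Let $c_n=\{1-|n|/(L+1)\}f_n$ for $-L\le n<0$, and $c_k=w_k$ for $0\le k\le K$. Then $\sum_nc_ne^{\ii n\omega}$ is a Fej\'er mean of $f$ plus $\sum_kkw_ke^{\ii k\omega}/(L+1)$. Fej\'er means do not increase the supremum norm, so
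\begin{equation}\label{eq:neharic}
\|c\|_\TT\le h(w)+\frac{K\|w\|_1}{L+1}.
\end{equation}
Now use \eqref{eq:B} with $p=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:h}]
In (a), $H_w$ is a permutation matrix padded with zeros. For (b) and (c) we use a consequence of the Perron--Frobenius theorem. If a symmetric matrix with nonnegative entries has a strictly positive eigenvector, then the corresponding eigenvalue is its norm.

For (b), let $\varphi=\pi/(2K+3)$ and $v_a=\cos\{(a+\frac12)\varphi\}>0$. Since $(K-a+1)\varphi=\pi/2-(a+\frac12)\varphi$,
\[
\sum_{b=0}^{K-a}v_b=\frac{\sin\{(K-a+1)\varphi\}}{2\sin(\varphi/2)}=\frac{v_a}{2\sin(\varphi/2)}.
\]
This gives the formula. The inequality follows from $\sin x<x$.

For (c), note that $\sum_{k\ge0}\lambda_kx^k=(1-x)^{-1/2}$, so $\sum_{a+b=k}\lambda_a\lambda_b=1$ for every $k$. With $\lambda=(\lambda_0,\dots,\lambda_K)$, we get $\lambda'H_w\lambda=\sum_kw_k=1$. Hence $h(w)\ge1/G_K$.

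To attain this value, let $u_l=-\lambda_l/(2l-1)$ be the coefficients of $(1-x)^{1/2}$, and let $y_k=\sum_{l=0}^{K-k}u_l\lambda_{k+l}$. Then
\[
(H_y\lambda)_a=\sum_{n=0}^{K-a}\lambda_{a+n}\sum_{l+b=n}u_l\lambda_b=\lambda_a .
\]
Induction on $n$, using $\lambda_{n-1}=2n\lambda_n/(2n-1)$, shows that
\[
\sum_{l=0}^nu_l\lambda_{k+l}=\lambda_n\lambda_{k+n}\,\frac{2k+2n+1}{2k+1}.
\]
So $y_k=(2K+1)\lambda_K\lambda_{K-k}/(2k+1)>0$, and therefore $\|H_y\|=1$. Also $\sum_ky_k=\lambda'H_y\lambda=G_K$. Take $w=y/G_K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Part (a) follows from \eqref{eq:neharic} and the last sentence of Theorem~\ref{thm:upper}.

For (b), take a panel from the lower bound of Theorem~\ref{thm:hankel}, with error curve $z$, and set $\tau_{jk}=-z_k$. Form a second panel by negating all loadings and effects. In both panels, every point of the frontier gives $\hATT_n=0$ for all $n$ and $q_j=\|d_j\|_2$. The estimator therefore takes the same value in both. The two targets are $\mp\sum_kw_kz_k$, so one of the two errors is at least $|\sum_kw_kz_k|$.
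\end{proof}

\subsection{Imperfect pooled fit}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
\emph{Upper bound.} For $1\le s<m$, let $c_k=w_k^{(s)}$ and $c_{-1-k}=-w_k^{(s)}$ for $0\le k\le K$, with all other entries zero. For a positive integer $u$, define
\[
F_u(\omega)=2\sum_{k=0}^{u-1}\Big(\frac1{k+\frac12}-\frac1u\Big)\sin\{(k+\tfrac12)\omega\}
=4\sum_{\substack{0<l<2u\\ l\text{ odd}}}\Big(1-\frac l{2u}\Big)\frac{\sin ly}l,\qquad y=\frac\omega2 .
\]
By \eqref{eq:harm}, $|\sum_nc_ne^{\ii n\omega}|=|F_m(\omega)-F_s(\omega)|/\Lambda_s$.

The second expression for $F_u$ is a Fej\'er mean of $\pi\operatorname{sign}(\sin y)$, so $F_u\le\pi$. In the first expression the coefficients are positive and decreasing, and
\[
\sum_{k=0}^{n-1}\sin\{(2k+1)y\}=\frac{\sin^2ny}{\sin y}\ge0\qquad(0<y<\pi).
\]
Summation by parts gives $F_u\ge0$ on $[0,2\pi]$. Therefore $\|c\|_\TT\le\pi/\Lambda_s$. Comparison with integrals gives
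\[
\Lambda_s^2\|\theta\|_2^2\le\frac1s+\sum_{k\ge s}\frac1{(k+\frac12)^2}\le\frac2s,\qquad\Lambda_s\ge\log\frac{2m+1}{2s+1}\ge\log\frac{2m}{3s}.
\]

Now take $s=\lceil(m/R)\log^2R\rceil$. Since $m/R\ge1$ and $R\ge300$, we have $s\le2(m/R)\log^2R<m$. Thus $\Lambda_s\ge X:=\log R-2\log\log R-\log3$. Also $Lp^2\le q^2m/R$, so $\sqrt{2L/s}\,p\le\sqrt2\,q/\log R$. By \eqref{eq:B} and $X\le\log R$,
\[
\calE_{w^{(s)}}(p,q)\le\frac{\pi q}X\Big(1+\frac{\sqrt2}{\pi\log R}\Big)\le\frac{\pi q}{X-\sqrt2/\pi}.
\]
The stated bound follows, because $\log3+\sqrt2/\pi<2<\log R-2\log\log R$ for $R\ge300$.

\emph{Lower bound.} Now take $s=\lfloor m/R\rfloor$, so that $1\le s\le m$ and $m/s\le2R$. Define a sequence of period $2L$ by
\[
\zeta_n=\begin{cases}(1+n/s)_+&-L\le n\le0,\\ 1&0\le n\le K,\\ \{1-(n-K)/m\}_+&K\le n<L.\end{cases}
\]
It returns to zero by $n=2m-1<L$. Over one period, its first differences consist of a run of $s$ values $1/s$, a run of $m$ values $-1/m$, and zeros. Its sum over one period is at most $2m$. Hence $2L|\hat\zeta_r|\le g(\pi r/L)$ for $1\le r\le L$, where
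\[
g(\omega)=\min\Big\{2m,\ \frac{D_s(\omega)+D_m(\omega)}{2\sin(\omega/2)}\Big\},\qquad D_u(\omega)=\min\Big\{1,\frac1{u\sin(\omega/2)}\Big\}.
\]
The function $g$ is nonincreasing on $(0,\pi]$, and $|\hat\zeta_0|\le m/L\le1/2$. So
\[
\|\zeta\|_*\le\frac1{\sqrt2}+\frac1L\sum_{r=1}^Lg(\pi r/L)\le\frac1{\sqrt2}+\frac1\pi\int_0^\pi g(\omega)\,d\omega .
\]
The integral over $(0,1/m]$ is at most $2$. For the rest, use $1/\{2\sin(\omega/2)\}\le1/\omega+1/5$ on $(0,\pi]$. For $u\in\{s,m\}$,
\[
\int_{1/m}^{1/s}\frac{D_s(\omega)\,d\omega}{2\sin(\omega/2)}\le\log\frac ms+\frac15,\qquad\int_{1/u}^\pi\frac{D_u(\omega)\,d\omega}{2\sin(\omega/2)}\le\frac1u\cot\frac1{2u}\le2 .
\]
Adding these bounds gives
\[
\pi\|\zeta\|_*\le\log(2R)+6.2+\pi/\sqrt2<\log R+10 .
\]

Let $b=\pi q/(\log R+10)\le q$, and apply \eqref{eq:realize} to $z=b\zeta$. For small $\delta$ we obtain $Q\le q$ and $e_0=\dots=e_K=b$. Moreover $L(\qp)^2\le b^2(s-1)$. This is zero if $s=1$. If $s>1$, then $s\le m/R=Lp^2/q^2$. In both cases $\qp\le p$. Since $e_w=b$ for every $w$ that sums to one, the bound follows.
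\end{proof}

\subsection{Extensions}

\begin{proof}[Proof of Proposition~\ref{prop:intercept}]
Keep the dates, the factors and the $d_j$. Apply Lemma~\ref{lem:embed} with $\Sigma_j$ equal to the covariance matrix of the rows of $\Omega_j$, so that $\Delta_j'\Sigma_j\Delta_j$ is the intercept-shifted $q_j^2$.

In a spell with $0<r<L$, the matrix $\Sigma_j$ is nonsingular, because $1$, $\cos\omega_rt$ and $\sin\omega_rt$ are linearly independent on any three consecutive integers. In the other spells, its null space corresponds to the constant factor, which the intercept removes at all event times. So the intercept-shifted gaps of separate SCM are the numbers $d_j\cdot\mu_{T_j+n}$ minus their pre-treatment mean.

These means average to zero over $j$, because $z_n=0$ for $-L\le n<0$. The error curve is therefore still $z$. Centering cannot increase $q_j$. As before, $\qp=0$ implies that the frontier consists of the separate SCM solutions.
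\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
\emph{The panels.} For even $L>2K$, let $z$ have period $2L$, with
\[
z_n=\frac1{5G_K}\sum_{\substack{a+b=n\\0\le a,b\le K}}\lambda_a\lambda_b\qquad(-L\le n<L).
\]
Then $z_n=0$ for $-L\le n<0$, and $z_k=1/(5G_K)$ for $0\le k\le K$. The bound \eqref{eq:square} holds for any unit vector $v$, so $\|z\|_*\le\{1+(K+1)/(2L)\}/5$. For large $L$, Lemma~\ref{lem:two} with $\delta=1/L$ gives $\|d_j\|_2\le1/6$. Put $\phi_j=3d_j$.

Let $\Phi$ be the $2\times4$ matrix with columns $(1,0),(-1,0),(0,1),(0,-1)$, and let $\gamma_j^*=\frac14\mathbf 1+\Phi'd_j$. Its entries sum to one and are at least $1/12$. Since $\Phi\Phi'=2I_2$, it has $\Delta_j=d_j$. The adoption dates are distinct, so \eqref{eq:decomp} shows that $e_n(\Gamma^*)$ has mean $z_n$ and variance at most $2/J$.

\emph{The unit-level objective.} For a fixed probability vector $\gamma$,
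\[
V_j(\gamma):=\E q_j^2(\gamma)=\|\phi_j-\Phi\gamma\|_2^2+1+\|\gamma\|_2^2 .
\]
The gradient at $\gamma_j^*$ is $\frac12\mathbf 1$, which is orthogonal to $\gamma-\gamma_j^*$. Hence
\begin{equation}\label{eq:convex}
V_j(\gamma)-V_j(\gamma_j^*)\ge\|\gamma-\gamma_j^*\|_2^2 .
\end{equation}
Now $q_j^2(\gamma)$ is a quadratic form in $(1,-\gamma)$. Each of its 25 coefficients is an average of $L$ independent variables with uniformly bounded variance. So $Z=J^{-1}\sum_j\sup_\gamma|q_j^2(\gamma)-V_j(\gamma)|$ satisfies $\E Z\le C/\sqrt L$ for an absolute constant $C$.

\emph{Perfect pooled fit near $\Gamma^*$.} Fix $L$ and let $J\to\infty$. Let $u=(1,1,-1,-1)/2$, so that $\Phi u=0$ and $\mathbf 1'u=0$. The donor combination $\sum_iu_iY_{it}$ is an i.i.d.\ standard normal sequence. Let $X_j\in\R^L$ collect its values at times $T_j-L,\dots,T_j-1$, and let $\rho=(e_n(\Gamma^*))_{n<0}$. Because the dates are distinct,
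\[
W:=\frac1J\sum_jX_jX_j'\to I_L\ \text{in probability},\qquad\max_j\|X_j\|_2=O_p(\sqrt{\log J}),\qquad\|\rho\|_2=O_p(J^{-1/2}).
\]
Put $\gamma_j^\circ=\gamma_j^*+(X_j'W^{-1}\rho)\,u$. The pooled pre-treatment gap of $\Gamma^\circ$ is $\rho-WW^{-1}\rho=0$. Uniformly in $j$, the weights and the pre-treatment gaps change by $o_p(1)$. We may therefore choose $J=J(L)\ge L$ so that, with probability at least $1-1/L$, the matrix $\Gamma^\circ$ is a valid weight matrix and
\[
\qp(\Gamma^\circ)=0,\qquad\qs(\Gamma^\circ)^2\le\qs(\Gamma^*)^2+1/L .
\]

\emph{The frontier.} On this event, minimizing $\qs$ subject to $\qp=0$ gives a point of the frontier. Every $\Gamma$ on the frontier has $\qs(\Gamma)\le\qs(\Gamma^\circ)$, since otherwise $\Gamma^\circ$ would dominate it. By \eqref{eq:convex},
\[
\frac1J\sum_j\|\gamma_j-\gamma_j^*\|_2^2\le2Z+1/L .
\]
By Cauchy--Schwarz, with $i$ running over the four donors,
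\[
|e_k(\Gamma)-e_k(\Gamma^*)|^2\le(2Z+1/L)\cdot\frac1J\sum_j\sum_iY_{i,T_j+k}^2 .
\]
The last factor has mean $8$. The right side does not depend on $\Gamma$ and tends to zero in probability as $L\to\infty$. Since $e_k(\Gamma^*)\to1/(5G_K)$ in probability and $K$ is fixed, the result follows.
\end{proof}

\end{document}
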